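# Filters of Arbitrary Order for Dense Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden point process of single and paired targets evolves in discrete time and is observed with missed detections, noise and clutter. We approximate its whole Bayes posterior when the initial, birth and clutter intensities are proportional to a large parameter $N$. We assume that the survival and detection probabilities are bounded away from one, and that the motion and measurement kernels are bounded by multiples of the normalised birth and clutter intensities. For every $r$ we construct a point process whose conditional intensity is a polynomial of degree $r$, truncated below, and whose mean Kullback-Leibler error is at most $(Cr^3/N)^r$ at all times. For fixed $r$, the last $O(\log N)$ scans suffice for an error $O(N^{-r})$. For $r=1$ the approximation is given by a recursion for two moments. In contrast, the error of the best product-of-Poissons approximation tends to an explicit constant, which is positive whenever targets can be detected.

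**Key words.** PHD filter, Gauss-Poisson process, multi-target Bayes filter, Poisson cluster process, Kullback-Leibler divergence

**AMS subject classifications.** 60G35, 60G55, 62M20, 62M30

## 1. Introduction.

In multi-target tracking a sensor reports an unlabelled set of measurements at each scan. Some come from targets and the others are clutter. Everything that the data say about the targets is contained in their conditional law, the Bayes filter. This law is a sum over all ways of associating past measurements with one another, so in practice it has to be approximated.

Mahler's Probability Hypothesis Density (PHD) filter [13] replaces the posterior after each scan by the Poisson process closest to it in the Kullback-Leibler (KL) sense. Singh, Vo, Baddeley and Zuyev [17] took the next step. They computed the posterior for a Gauss-Poisson prior, which consists of a Poisson process of single targets and an independent one of pairs, and projected it back onto such products of Poissons. Other higher-order filters retain the law or the variance of the number of targets [14, 15]. These constructions rest on the expectation that more moments bring the filter closer to the Bayes filter.

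The published theory known to us does not quantify this expectation. Exact conjugate families exist [19, 20], but their number of terms grows with the association history. Time-uniform results such as [4] compare the PHD recursion with its particle approximation, and not with the Bayes filter.

We construct filters of finite order that approach the Bayes filter at any prescribed polynomial rate in dense scenes, where the association hypotheses are most numerous. We use the model of [17] with all intensities multiplied by $N$. Our hypothesis, Assumption A of Section 5.1, is that survival and detection probabilities are bounded away from one, and that births and clutter dominate the motion and measurement kernels. Under it, and for $N$ above a constant, we prove the following.

- For each $r\ge1$ there is a filter, determined by prior moment measures of order at most $2r$, whose mean KL error is at most $(Cr^3/N)^r$ at every time (Theorem 5.3). This is the error in the joint law of all the targets, and it is not divided by their number. Optimising $r$ gives $\exp(-cN^{1/3})$.
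- For fixed $r$, the error remains $O(N^{-r})$ if only $O(\log N)$ scans are stored. For $r=1$ there is a recursion that stores no scans (Algorithm 5.4).
- At a fixed time, the least KL error attainable by a product of Poissons, which is the criterion of [17], has an explicit limit. It is positive whenever targets can be detected (Proposition 5.6). Thus the PHD and Gauss-Poisson filters are not asymptotically exact in this sense.

The idea is to reveal the hidden targets one at a time and to treat those already revealed as further measurements. The KL error then becomes an integral of errors in a conditional intensity. We bound these by a polynomial approximation theorem for Poisson cluster processes (Theorem 4.3), whose constants do not depend on the number of scans.

The closest earlier results concern two shuffled samples. Harchaoui, Liu and Pal [9] obtain the first two terms in the expansion of the posterior mean of a sum over matched pairs, under integrability and spectral gap conditions. Divergences between shuffled and independent samples are bounded in [2, 8, 11]. Linear estimation of point processes is classical [7, Section 8.5], and Kalman filters on symmetric functions of the measurements have been used for tracking [3]. What is new about Algorithm 5.4 is the point process attached to the two moments and the bound on its error.

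We borrow several tools: Appell polynomials [1], expansion in underlying independent variables as in low-degree estimation [16, 18], gradual revelation of a sample as in localisation schemes [5], and the Combes-Thomas argument [6].

Section 2 fixes notation and Section 3 poses a static problem, which Section 4 solves. Section 5 treats filtering. Three technical proofs are in the Appendix.

## 2. Definitions and Notation.

### 2.1. Preliminaries.

All spaces are standard Borel. A *pattern* $z$ is a finite counting measure, with repeated points treated as distinct. Let $U_j^z(\psi)$ be the sum of $\psi$ over ordered $j$-tuples of distinct points of $z$. A finite signed measure $\mu$ on patterns is determined by its generating functional $a\mapsto\int\mu(dz)\prod_{y\in z}(1+a(y))$. If the patterns have bounded size, its factorial moment measures $M_j[\mu]$ are defined by $\int\psi\,dM_j[\mu]=\int U_j^z(\psi)\,\mu(dz)$.

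We write $Q[h]=\int h\,dQ$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the relevant $L^2$ space. Also $KL(P\|P')=\int\log(dP/dP')\,dP$.

### 2.2. Wiener-Itô Integrals.

Let $\Pi$ be a Poisson process on $\Xi$ with finite intensity measure $Q$. We use three standard facts [12, Chapters 4, 12, 18]. The first is Mecke's formula,
$$\mathbb E\sum_{\xi\in\Pi}g(\xi,\Pi)=\int Q(d\xi)\,\mathbb E\,g(\xi,\Pi+\delta_\xi).$$
Second, the multiple integrals $I_i(\varphi)$, $\varphi\in L^2(Q^i)$, are orthogonal for different $i$. They depend only on the symmetrisation of $\varphi$, and $\|I_i(\varphi)\|^2\le i!\|\varphi\|^2$, with equality for symmetric $\varphi$. Third, for bounded $g$,
$$e^{-Q[g]}\prod_{\xi\in\Pi}(1+g(\xi))=\sum_{i\ge0}\frac{I_i(g^{\otimes i})}{i!}\quad\text{in }L^2.\tag{2.1}$$
We write $[\Phi]_i$ for the orthogonal projection of a random variable $\Phi$ on the range of $I_i$.

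### 2.3. Cluster Processes and Polynomials.

Let each $\xi\in\Xi$ carry a pattern $z(\xi)$ in a space $\mathcal Y$. The sizes of these patterns are assumed bounded, but the bound enters none of our estimates. The observed process is $\mathbf Y=\sum_{\xi\in\Pi}z(\xi)$.

The space $\mathcal P_r$ of *polynomials of degree at most $r$* is the closed span in $L^2$ of the constants and the variables $U_j^{\mathbf Y}(a^{\otimes j})$, with $j\le r$ and $a$ bounded.

## 3. Problem Statement.

Given a finite signed measure $\mu$ on patterns, we seek the function $G_\mu$ of $\mathbf Y$ satisfying
$$\mathbb E[G_\mu\,g(\mathbf Y)]=\int\mu(dz)\,\mathbb E\,g(\mathbf Y+z)\quad\text{for all bounded }g.\tag{3.1}$$
For example, let $\mu_h$ be the image of $hQ$ under $z$. Then Mecke's formula gives $G_{\mu_h}=\mathbb E[\Pi[h]\mid\mathbf Y]$. Conditional intensities of the posterior will also have the form $G_\mu$. The problem is to bound the distance from $G_\mu$ to $\mathcal P_r$.

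### 3.1. Observation Process Model.

Fix a measurable set of clusters that have exactly one point each. Their points form a Poisson process $\mathbf K$, the *background*, which is independent of $\mathbf Y-\mathbf K$. Let $\nu$ be its intensity measure.

Call $\mu$ *admissible* if it is carried by patterns of bounded size and each $M_j[\mu]/j!$ has a density $\tau_j(\mu)\in L^2(\nu^j)$ with respect to $\nu^j$. Here $\tau_0(\mu)$ is the total mass. Then
$$\int\mu(dz)\prod_{y\in z}(1+a(y))=\sum_{j\ge0}\langle\tau_j(\mu),a^{\otimes j}\rangle.\tag{3.2}$$
For $0<\eta\le1$ define the seminorm
$$\|\mu\|_\eta^2=\sum_{j\ge1}\eta^{1-j}\,j!\,\|\tau_j(\mu)\|^2 .$$
Throughout Section 4 we assume that, for some $\Lambda\ge1$ and $0<\eta\le 1$,
$$\mu_h\text{ is admissible and }\|\mu_h\|_\eta^2\le\Lambda\,Q[h^2]\quad\text{for all }h\in L^2(Q).\tag{H}$$
In the application $\Lambda$ is a constant and $\eta$ is of order $1/N$. By (H), the operators $B_jh=\tau_j(\mu_h)$ from $L^2(Q)$ to $L^2(\nu^j)$ satisfy
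$$\|B_j\|^2\le\Lambda\eta^{j-1}/j!.\tag{3.3}$$
Their adjoints are $B_j^*\psi(\xi)=U_j^{z(\xi)}(\psi)/j!$. Restricting $B_1^*a$ to the background clusters shows that
$$\|B_1^*a\|\ge\|a\|.\tag{3.4}$$

## 4. Posterior Characterisation.

We first outline the argument. The conditional expectation of a polynomial in $\Pi$ equals that of a polynomial in the background alone, and the norm of the latter is explicit. We apply this to the residual of $G_\mu$ after projection on $\mathcal P_r$. The terms of order at most $r$ then vanish, and the others are small because the projection has rapidly decreasing components.

### 4.1. Reduction to the Background.

For bounded $a$, let $e_a$ be $\prod_{y\in\mathbf Y}(1+a(y))$ divided by its mean. By (2.1),
$$e_a=\sum_{i\ge0}\frac{I_i(g_a^{\otimes i})}{i!},\qquad g_a=\sum_{j\ge1}B_j^*a^{\otimes j}.\tag{4.1}$$
Say that $\Phi\in L^2$ *has coefficients* $c_j(\Phi)$ if
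$$\mathbb E[\Phi e_a]=\sum_{j\ge0}\langle c_j(\Phi),a^{\otimes j}\rangle$$
for all bounded $a$, where the sum is finite and the $c_j(\Phi)\in L^2(\nu^j)$ are symmetric. Let $I_j^{\mathbf K}$ denote the multiple integrals of $\mathbf K$.

**Lemma 4.1.** *If $\Phi$ has coefficients, then*
$$\|\mathbb E[\Phi\mid\mathbf Y]\|^2\le\sum_{j\ge0}j!\,\|c_j(\Phi)\|^2 .$$
*For admissible $\mu$, the variable $G_\mu$ exists in $L^2$ and has coefficients $\tau_j(\mu)$.*

*Proof.* Since $\mathbf K$ and $\mathbf Y-\mathbf K$ are independent, (2.1) gives $\mathbb E[I_j^{\mathbf K}(\psi)e_a]=\langle\psi,a^{\otimes j}\rangle$. Hence $R=\sum_jI_j^{\mathbf K}(c_j(\Phi))$ satisfies $\mathbb E[(\Phi-R)e_a]=0$ for all $a$. Generating functionals determine signed measures, so $\mathbb E[\Phi\mid\mathbf Y]=\mathbb E[R\mid\mathbf Y]$. Jensen's inequality gives the bound.

Similarly, by (3.2), the variable $\mathbb E[\sum_jI_j^{\mathbf K}(\tau_j(\mu))\mid\mathbf Y]$ satisfies (3.1) for $g(\mathbf Y)=\prod_{y\in\mathbf Y}(1+a(y))$. It therefore does so for all bounded $g$. □

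Let $\mathcal C(j,i)$ be the set of vectors $\mathbf j=(j_1,\dots,j_i)$ of positive integers with sum $j$. Put $B_{\mathbf j}=B_{j_1}\otimes\cdots\otimes B_{j_i}$. For $j\ge1$ and symmetric $\psi\in L^2(\nu^j)$ define the Appell polynomial
$$A_j\psi=\sum_{i=1}^j\frac{j!}{i!}\sum_{\mathbf j\in\mathcal C(j,i)}I_i(B_{\mathbf j}^*\psi).\tag{4.2}$$
Let $\mathcal H_r$ be the space of sequences $\psi=(\psi_1,\dots,\psi_r)$ of such kernels, with $\|\psi\|^2=\sum_jj!\|\psi_j\|^2$. Write $A\psi=\sum_jA_j\psi_j$.

**Lemma 4.2.**

*(i) For $i\ge1$, the variable $\Phi=I_i(\varphi)$ has coefficients. They vanish for $j<i$, and*
$$j!\,\|c_j(\Phi)\|^2\le(4\Lambda)^i(4i\eta)^{j-i}\|\Phi\|^2\qquad(j\ge i).$$

*(ii) We have $\sqrt{j!}\,\|\psi\|\le\|[A_j\psi]_j\|\le\Lambda^{j/2}\sqrt{j!}\,\|\psi\|$, and*
$$\|[A_j\psi]_i\|\le(j^3\Lambda\eta)^{(j-i)/2}\,\|[A_j\psi]_j\|\qquad(1\le i<j).$$

*(iii) $A$ is an isomorphism from $\mathcal H_r$ onto the centred elements of $\mathcal P_r$. The norms of $A$ and its inverse are bounded in terms of $r$ and $\Lambda$. If $\Phi$ has coefficients, then*
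$$\mathbb E[\Phi\,A_j\psi]=j!\,\langle c_j(\Phi),\psi\rangle.\tag{4.3}$$

*Proof.* (i) Take $\varphi$ symmetric. By (4.1), $\mathbb E[\Phi e_a]=\langle\varphi,g_a^{\otimes i}\rangle$. So $c_j(\Phi)$ is the symmetrisation of $\sum_{\mathbf j\in\mathcal C(j,i)}B_{\mathbf j}\varphi$. This sum has at most $2^j$ terms, so (3.3) and Cauchy-Schwarz give
$$j!\,\|c_j(\Phi)\|^2\le2^j\Lambda^i\eta^{j-i}\|\varphi\|^2\sum_{\mathbf j}\frac{j!}{j_1!\cdots j_i!}.$$
The last sum is $i!$ times the number of partitions of $\{1,\dots,j\}$ into $i$ blocks. A partition is determined by its block minima and the assignment of the other elements to them. There are thus at most $2^ji^{j-i}$ partitions, which proves (i).

(ii) Since $[A_j\psi]_j=I_j((B_1^*)^{\otimes j}\psi)$, the first assertion follows from (3.3) and (3.4). By (3.4), $B_1^*$ has a left inverse $J$ with $\|J\|\le1$ for which $B_1^*J$ is an orthogonal projection. Write
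$$B_{\mathbf j}^*\psi=\Big(\bigotimes_{l=1}^iB_{j_l}^*J^{\otimes j_l}\Big)(B_1^*)^{\otimes j}\psi .$$
The $l$th factor has norm at most $(\Lambda\eta)^{(j_l-1)/2}$. This holds for $j_l=1$ because the factor is a projection, and for $j_l\ge2$ by (3.3). Therefore
$$\|[A_j\psi]_i\|\le\sqrt{j!/i!}\,\binom{j-1}{j-i}(\Lambda\eta)^{(j-i)/2}\|[A_j\psi]_j\| .$$
Both $j!/i!$ and the binomial coefficient are at most $j^{j-i}$.

(iii) Part (ii) bounds $A$. Since $[A\psi]_r=[A_r\psi_r]_r$, it also bounds $\psi_r$ in terms of $A\psi$. Subtracting $A_r\psi_r$ and continuing downwards bounds every $\psi_j$. So $A$ is bounded below and has closed range.

By (4.1), $A_j(a^{\otimes j})$ is the $j$th derivative at zero of the $L^2$-valued analytic map $t\mapsto e_{ta}$. On the other hand, $e_{ta}$ is $\sum_lt^lU_l^{\mathbf Y}(a^{\otimes l})/l!$ times a scalar analytic function equal to one at zero. Thus $A_j(a^{\otimes j})$ equals $U_j^{\mathbf Y}(a^{\otimes j})$ plus a linear combination of such terms of lower degree. Tensor powers span a dense set of symmetric kernels, so the range is as stated. Differentiating $\mathbb E[\Phi e_{ta}]$ gives (4.3) for tensor powers, and density gives it in general. □

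### 4.2. Approximation to Every Order.

**Theorem 4.3.** *Assume (H). Let $\mu$ be admissible and let $P_r$ be the orthogonal projection of $G_\mu$ on $\mathcal P_r$. Then, for every $r\ge1$,*
$$\|G_\mu-P_r\|^2\le(256\,r^3\Lambda^2\eta)^r\,\|\mu\|_\eta^2 .$$

*Proof.* Write $G=G_\mu$. Adding mass to $\mu$ at the empty pattern adds a constant to $G$, so we may assume $\mathbb EG=0$. Lemma 4.1 then gives $\|G\|\le\|\mu\|_\eta$. We may therefore assume that $\|\mu\|_\eta=1$ and $256r^3\Lambda^2\eta<1$. Put $\sigma=(r^3\Lambda\eta)^{1/2}$, so that $\sigma<1/16$.

*Step 1: the components of $P_r$ decrease geometrically.* Let $P_0=0$ and $\delta_q=\|P_q-P_{q-1}\|$ for $1\le q\le r$. By Lemma 4.2(iii), $P_q-P_{q-1}$ is some $A_q\psi$ plus an element of $\mathcal P_{q-1}$. Elements of $\mathcal P_{q-1}$ have no component of order $q$, so $\|[A_q\psi]_q\|\le\delta_q$. Since $G-P_{q-1}$ is orthogonal to $\mathcal P_{q-1}$,
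$$\delta_q^2=\mathbb E[(G-P_{q-1})A_q\psi]=q!\langle\tau_q(\mu),\psi\rangle-\sum_{i=1}^{q-1}\big\langle[P_{q-1}]_i,[A_q\psi]_i\big\rangle .$$
Now $\sqrt{q!}\,\|\tau_q(\mu)\|\le\sigma^{q-1}$. Also $\|[P_{q-1}]_i\|\le\delta_i+\dots+\delta_{q-1}$, because $[P_{i-1}]_i=0$. Lemma 4.2(ii) gives
$$\delta_q\le\sigma^{q-1}+\sum_{i=1}^{q-1}\sigma^{q-i}(\delta_i+\dots+\delta_{q-1}).$$
It follows by induction that $\delta_q\le(4\sigma)^{q-1}$. Indeed, the inner sum is then at most $2(4\sigma)^{i-1}$, and $1+2\sum_{i=1}^{q-1}4^{i-1}\le4^{q-1}$. Consequently
$$\|[P_r]_i\|\le2(4\sigma)^{i-1}\qquad(1\le i\le r).\tag{4.4}$$

*Step 2: the residual.* The variable $G-P_r$ is a function of $\mathbf Y$, and it has coefficients by Lemmas 4.1 and 4.2(i). It is orthogonal to $\mathcal P_r$, so by (4.3) its coefficients of order at most $r$ vanish. Apply Lemma 4.1, and bound the remaining coefficients of $G$ and of each $[P_r]_i$ separately. Using Lemma 4.2(i), (4.4) and $4i\eta\le(2\sigma)^2$, we obtain
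$$\begin{aligned}\|G-P_r\|&\le\sigma^r+\sum_{i=1}^r2(4\sigma)^{i-1}(4\Lambda)^{i/2}\Big(\sum_{j>r}(2\sigma)^{2(j-i)}\Big)^{1/2}\\&\le\sigma^r+1.1\,(2\sigma\sqrt\Lambda)^r\sum_{i=1}^r4^i\ \le\ (16\sigma\sqrt\Lambda)^r.\qquad\square\end{aligned}$$

**Corollary 4.4.** *Under (H), for $h\in L^2(Q)$, the posterior mean of $\Pi[h]$ is within squared distance $\Lambda(256r^3\Lambda^2\eta)^rQ[h^2]$ of $\mathcal P_r$.*

The projection can be found without knowing $G_\mu$. By (4.3), $P_r=\tau_0(\mu)+A\psi$, where
$$A^*A\,\psi=(\tau_1(\mu),\dots,\tau_r(\mu)).\tag{4.5}$$
This linear equation does not involve the data. The next result, proved in the Appendix, shows that the power of $\eta$ in Theorem 4.3 cannot be improved.

**Proposition 4.5.** *Let $\mathcal Y$ be a single point and $\mathbf Y=K+2Z$, where $K$ and $Z$ are independent Poisson variables of mean $N\ge1$. Then (H) holds with $\Lambda=7$ and $\eta=1/N$, and $\mathbb E[K\mid\mathbf Y]=G_\mu$ for a measure with $\|\mu\|_\eta^2=N$. For every $r\ge1$,*
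$$\liminf_{N\to\infty}N^{r-1}\|G_\mu-P_r\|^2>0 .$$

## 5. Application to Filtering.

### 5.1. Hidden Process Dynamics.

We use the model of [17, Sections 3.1 and 5.1], allowing pairs to be born as well as single targets. An *object* is a point of $E=\mathcal X\sqcup\mathcal X^2$, that is, a target or a pair of targets. Let $\mathbf S_k$ be the process of objects at time $k$.

*(Motion and birth.)* $\mathbf S_0$ is Poisson with intensity $N\gamma_0$. Objects move independently according to a sub-Markov kernel $F$ on $E$, whose missing mass is the probability of death. A transition from $\mathcal X$ to $\mathcal X^2$ is a spawning. At each time $k\ge1$ an independent Poisson process of intensity $N\gamma$ is born.

*(Measurement.)* At each time $k\ge1$, each target $x\in\mathcal X$, single or in a pair, independently produces a measurement according to a sub-Markov kernel $L(dy|x)$. Independent Poisson clutter of intensity $N\kappa$ is added. The result is the scan $\mathbf Y_k$, a pattern in $\mathcal Y$.

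The measures $\gamma_0,\gamma,\kappa$ are finite. They and the kernels do not depend on $N$.

**Assumption A.** There are $s,\beta\in(0,1)$ and $b\ge1$ such that, for all $x$,
$$F(E|x)\le s,\qquad L(\mathcal Y|x)\le\beta,\qquad F(\cdot|x)\le b\gamma,\qquad L(\cdot|x)\le b\kappa .$$

Let $f\le b$ and $l\le b$ be the densities of $F$ and $L$ with respect to $\gamma$ and $\kappa$. An object is undetected with probability at least $p_0=(1-\beta)^2$. Below, constants depend only on $s,\beta,b$ and the masses of $\gamma_0,\gamma,\kappa$, and also on $r$ if they carry that subscript.

The Bayes filter $\pi_k$ is the law of $\mathbf S_k$ given $\mathbf Y_{1:k}$. Give the objects in $\mathbf S_k$ independent uniform labels in $[0,1]$, and let $\mathbf S_k^u$ be the pattern of those with label less than $u$. For fixed $k\ge1$ and $u\in[0,1)$, we apply Section 4 to
$$\mathbf Y^u=(\mathbf Y_{1:k},\mathbf S_k^u),\quad\text{a pattern in }(\{1,\dots,k\}\times\mathcal Y)\sqcup E .$$

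The clusters are the clutter points and the *tracks*. A track records the path of one object up to time $k$, its measurements and its label. Its pattern consists of its measurements, together with its state at time $k$ if it belongs to $\mathbf S_k^u$. By the marking theorem the clusters form a Poisson process. The background consists of the clutter and the undetected objects of $\mathbf S_k^u$ born at time $k$.

The *span* $n(\xi)$ of a track is the number of times in $\{0,\dots,k\}$ at which it is alive. Clutter points have span one. For tracks of span $n$ that are alive at time $k$, write the intensity of the pair (state at time $k$, pattern of measurements) as $\gamma(dx)\mu_{x,n}(dz)$. We use the version given by the density $f$ of the last transition, or by the birth intensity when $n=1$. Put $\mu_x=\sum_n\mu_{x,n}$. The following estimates are proved in the Appendix.

**Lemma 5.1.** *Under Assumption A there are constants $\theta\in(0,1)$ and $N_0,\Lambda,C\ge1$ with the following property. For $N\ge N_0$, $\eta=N_0/N$ and all $k,u,x,n$ and $h\in L^2(Q)$, the measures $\mu_h$ and $\mu_{x,n}$ are admissible, and*
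$$\|\mu_h\|_\eta^2\le\Lambda\int\theta^{n(\xi)}h(\xi)^2\,Q(d\xi),\qquad\|\mu_{x,n}\|_\eta\le C\theta^n\sqrt N.\tag{5.1}$$

From now on $N\ge N_0$. Then (H) holds and $\|\mu_x\|_\eta^2\le CN$, with a new constant $C$. Let $G_{x,u}$ be the variable $G_{\mu_x}$ for the observed process $\mathbf Y^u$.

**Proposition 5.2.** *Regard the labelled objects as a marked point process in the time $u$. Given $\mathbf Y_{1:k}$, its conditional intensity is $G_{x,u}\,\gamma(dx)\,du$. Moreover $G_{x,u}\ge p_0N$.*

*Proof.* Let $(x_i,u_i)$ be the labelled objects, and let $\widetilde{\mathbf S}^u$ be those with $u_i<u$, labels included. For measurable $g\ge0$, Mecke's formula gives
$$\mathbb E\sum_ig(x_i,u_i,\mathbf Y_{1:k},\widetilde{\mathbf S}^{u_i})=\int_0^1\!du\int\gamma(dx)\int\mu_x(dz)\,\mathbb E\,g(x,u,\mathbf Y_{1:k}+z,\widetilde{\mathbf S}^u).$$
Given $\mathbf Y^u$, the labels in $\widetilde{\mathbf S}^u$ are independent and uniform on $[0,u)$. Average over them and apply (3.1). The innermost integral becomes $\mathbb E[G_{x,u}\,g(x,u,\mathbf Y_{1:k},\widetilde{\mathbf S}^u)]$, which is the defining property of the conditional intensity.

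Undetected newborn objects give $\mu_x$ mass at least $p_0N$ at the empty pattern. Since $\mu_x\ge0$, the lower bound follows from (3.1). □

### 5.2. Online Filtering.

Fix $r\ge1$ and $1\le T\le\infty$. Let $P_{x,u}$ be the projection of $G_{x,u}$ on the polynomials of degree at most $r$ in $\mathbf S_k^u$ and the last $T$ scans. It is obtained from (4.5) restricted to these scans, and depends on the model only through moment measures of order at most $2r$. We take $G_{x,u}$ and $P_{x,u}$ jointly measurable in $x$, $u$ and the pattern. This is possible because the first is a Radon-Nikodym derivative and the second can be built by Gram-Schmidt from a countable spanning family.

The *filter of order $r$ and memory $T$*, denoted $\pi_k^{r,T}$, is the law of the following random pattern. Start with no points. As $u$ runs from 0 to 1, add points at rate $\lambda_{x,u}\,\gamma(dx)\,du$, where
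$$\lambda_{x,u}=\max(p_0N,P_{x,u}).\tag{5.2}$$
Here $P_{x,u}$ is evaluated at the data and the points generated so far. If the integrated rate becomes infinite, return the empty pattern.

**Theorem 5.3.** *Under Assumption A there are constants $N_0,C$ and $C_r,\alpha_r>0$ such that, for all $N\ge N_0$, $r\ge1$ and $1\le T\le\infty$,*
$$\sup_{k\ge1}\ \mathbb E\,KL(\pi_k\,\|\,\pi_k^{r,T})\le\Big(\frac{Cr^3}{N}\Big)^r+C_re^{-\alpha_rT}.\tag{5.3}$$

*Proof.* By the likelihood formula [10], [7, Section 7.3], a marked point process on $[0,1]$ with conditional intensity $\lambda$ has Janossy density
$$\prod_i\lambda_{x_i,u_i}\,\exp\Big(-\iint\lambda_{x,u}\,\gamma(dx)\,du\Big)$$
on finite patterns. Our convention for infinite rates can only add mass to these, and forgetting the labels cannot increase the divergence. Put $\phi(a,a')=a\log(a/a')-a+a'$. Proposition 5.2 gives
$$\mathbb E\,KL(\pi_k\|\pi_k^{r,T})\le\int_0^1\!\!\int\mathbb E\,\phi(G_{x,u},\lambda_{x,u})\,\gamma(dx)\,du.\tag{5.4}$$
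All terms are integrable, because both intensities are square integrable and at least $p_0N$.

We have $\phi(a,a')\le(a-a')^2/a'$, and the truncation (5.2) does not increase the distance to $G_{x,u}$. So the integrand in (5.4) is at most $\|G_{x,u}-P_{x,u}\|^2/(p_0N)$.

For $T=\infty$, Theorem 4.3 and Lemma 5.1 bound the numerator by $CN(256r^3\Lambda^2N_0/N)^r$, uniformly in $k,x,u$. For finite $T$, Lemma A.1 and Pythagoras' theorem add at most $C_rNe^{-\alpha_rT}$. Integrating proves (5.3). □

Taking $T=\lceil r\alpha_r^{-1}\log N\rceil$ gives error $O(N^{-r})$. Taking $T=\infty$ and $r=\lfloor(N/eC)^{1/3}\rfloor$ gives error at most $e^{-r}$ for large $N$. By Pinsker's inequality these bounds also control the mean total variation distance.

For $r=1$ and $T=\infty$ the filter is recursive. For a single target put $\ell(y|x)=l(y|x)$ and $\ell_2=0$. For a pair $x=(x^1,x^2)$ put
$$\ell(y|x)=l(y|x^1)+l(y|x^2),\qquad\ell_2(y,y'|x)=l(y|x^1)l(y'|x^2)+l(y'|x^1)l(y|x^2).$$
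In the rest of this section, $dx$ stands for $\gamma(dx)$ and $dy$ for $\kappa(dy)$.

**Algorithm 5.4.**

*Initialisation.* Set $v_1(x)=m_1^-(x)=N+N\int f(x|x')\gamma_0(dx')$ and $d_1^-=0$.

*Prediction ($k\ge2$).* Set
$$v_k(x)=N+\int f(x|x')v_{k-1}(x')\,dx',\qquad m_k^-(x)=N+\int f(x|x')m_{k-1}(x')\,dx',$$
$$d_k^-(x_1,x_2)=\iint f(x_1|x_1')f(x_2|x_2')\,d_{k-1}(x_1',x_2')\,dx_1'\,dx_2'.$$

*Update.* Let $\Sigma$ be the operator on $L^2(\kappa)$ given by multiplication by $N+\int v_k(x)\ell(y|x)\,dx$ plus the integral operator with kernel
$$\int v_k(x)\ell_2(y,y'|x)\,dx-\iint d_k^-(x,x')\ell(y|x)\ell(y'|x')\,dx\,dx'.$$
Put $\chi(x,y)=v_k(x)\ell(y|x)-\int d_k^-(x,x')\ell(y|x')\,dx'$ and $a(x,\cdot)=\Sigma^{-1}\chi(x,\cdot)$. Set
$$m_k(x)=m_k^-(x)+\sum_{y\in\mathbf Y_k}a(x,y)-\int a(x,y)\Big(N+\int m_k^-(x')\ell(y|x')\,dx'\Big)dy,$$
$$d_k(x,x')=d_k^-(x,x')+\int a(x,y)\chi(x',y)\,dy .$$

*Output.* On $L^2(\gamma)$, let $V$ be multiplication by $v_k$ and let $D$ have kernel $d_k$. Use (5.2) with
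$$P_{\cdot,u}=(I-uDV^{-1})^{-1}\Big(m_k-\sum_{x'\in\mathbf S_k^u}\frac{d_k(\cdot,x')}{v_k(x')}\Big).\tag{5.5}$$

Of the propagated quantities only the mean depends on the data. At the first scan, in the absence of pairs, the update of $m_k$ is the PHD update.

**Proposition 5.5.** *Under Assumption A and for $N\ge N_0$, Algorithm 5.4 yields $\pi_k^{1,\infty}$. Its mean KL error is therefore at most $C/N$ for all $k$.*

*Proof.* The process $\mathbf S_k$ is Poisson with intensity $v_k\gamma$, and $N\le v_k\le CN$. We show by induction that $\langle g,m_k\rangle$ is the projection of $\mathbf S_k[g]$ on the polynomials of degree at most one in $\mathbf Y_{1:k}$, and that $d_k$ is the covariance function of $m_k$.

The corresponding statement for $m_k^-$, $d_k^-$ and $\mathbf Y_{1:k-1}$ follows from $\mathbb E[\mathbf S_k[g]\mid\mathbf S_{k-1},\mathbf Y_{1:k-1}]=N\gamma[g]+\mathbf S_{k-1}[Fg]$. The linear innovation is
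$$\mathbf Y_k(dy)-\Big(N+\int m_k^-(x)\ell(y|x)\,dx\Big)dy .$$
By the covariance formula for a marked Poisson process, its covariance operator is $\Sigma$ and its covariance with $\mathbf S_k$ has density $\chi$. The new clutter is independent of everything else, so $\Sigma\ge NI$. Projecting on the innovation gives the update.

For the output, Mecke's formula gives
$$\langle g,G_{\cdot,u}\rangle=\mathbb E[R_g\mid\mathbf Y^u],\qquad R_g=(\mathbf S_k-\mathbf S_k^u)[g]/(1-u).$$
The linear projections of $R_g$ and $\mathbf S_k^u[h]$ on the scans are $\langle g,m_k\rangle$ and $u\langle h,m_k\rangle$. The innovation $\mathbf S_k^u[h]-u\langle h,m_k\rangle$ has covariance operator $u(V-uD)$. This is invertible for $0<u<1$, because $0\le D\le V$. Since $\mathbf S_k^u$ and $\mathbf S_k-\mathbf S_k^u$ are independent, the covariance of this innovation with $R_g$ is $-u\langle g,Dh\rangle$. Hence
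$$\langle g,P_{\cdot,u}\rangle=\langle g,m_k\rangle-\mathbf S_k^u[h]+u\langle h,m_k\rangle,\qquad h=(V-uD)^{-1}Dg,$$
which rearranges to (5.5). □

### 5.3. The Error of the Best Poisson Approximation.

A Poisson law on $E$ is a product of Poisson laws for the single targets and the pairs. These are the approximations used in [17, Proposition 4.4], where the divergence is also measured on $E$. Without pairs they are the approximations of the PHD filter.

Both $v_k$ and $d_k$ are proportional to $N$. So the eigenvalues $\varepsilon_1,\varepsilon_2,\dots$ of the trace class operator $V^{-1/2}DV^{-1/2}$ do not depend on $N$.

**Proposition 5.6.** *Under Assumption A, for each fixed $k\ge1$,*
$$\lim_{N\to\infty}\mathbb E\min_{\pi\ \mathrm{Poisson\ on}\ E}KL(\pi_k\|\pi)=\frac12\sum_i\big(-\varepsilon_i-\log(1-\varepsilon_i)\big).$$
*The limit is finite, and it is positive if $\iint\ell(y|x)\,dy\,dx>0$.*

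*Proof.* The minimiser has the posterior intensity $G_{x,0}\gamma(dx)$; see [13] or [17, Lemma A.3]. Independent uniform labels leave the divergence unchanged. So, as in (5.4), the mean of the minimum equals $\iint\mathbb E\,\phi(G_{x,u},G_{x,0})\,dx\,du$.

Fix $x,u$ and let $\Delta=(G_{x,u}-G_{x,0})/\sqrt N$. By Theorem 4.3 with $r=1$, $\Delta$ differs by $O(N^{-1/2})$ in $L^2$ from $(P_{x,u}-P_{x,0})/\sqrt N$, with $P$ given by (5.5). The latter variable is $N^{-1/2}I_1(g)$ for a function $g$ independent of $N$. It has constant variance and converges in law to a normal variable of that variance. Hence $\Delta^2$ is uniformly integrable.

By Lemma 4.1, $\operatorname{Var}G_{x,u}\le CN$. So $G_{x,u}/v_k(x)$ and $G_{x,0}/v_k(x)$ tend to one in probability. Taylor's formula and the bound $\phi(G_{x,u},G_{x,0})\le\Delta^2/p_0$ now give
$$\mathbb E\,\phi(G_{x,u},G_{x,0})\to\frac{\operatorname{Var}(P_{x,u}-P_{x,0})}{2v_k(x)},$$
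and the left side is bounded uniformly in $x,u,N$. By the preceding proof, $P_{\cdot,u}-P_{\cdot,0}$ has covariance operator $uD(V-uD)^{-1}D$. The limit is therefore finite and equals
$$\frac12\sum_i\int_0^1\frac{u\varepsilon_i^2}{1-u\varepsilon_i}\,du,$$
which is the stated value. It vanishes only if $D=0$. This is impossible when $\operatorname{Cov}(\mathbf S_k[1],\mathbf Y_k[1])=\iint v_k(x)\ell(y|x)\,dy\,dx$ is positive. □

## 6. Conclusion.

Under Assumption A and at high intensity, filters of finite order approximate the full multi-target posterior to every power of $1/N$, uniformly in time. Two moments already give a vanishing error, provided that they enter through (5.5) and not through a product of Poissons.

The results concern scenes in which individual targets cannot be resolved, and the constants have not been optimised. For $r\ge2$ we have a filter of finite memory but no recursion. We have not analysed the numerical solution of (4.5). The exponent $r$ is optimal in Theorem 4.3, but we have not shown that it is optimal in (5.3), where the labels have been discarded.

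## Appendix A.

*Proof of Lemma 5.1.* Choose $\theta<1$ with $s<\theta^2$. Then choose $\rho\in(0,1)$ with
$$(1+\rho)^3\le1/\theta,\qquad e^{b\rho\kappa(\mathcal Y)}\le1/\theta,$$
and set $N_0=2b/(p_0\rho)$. Let $\zeta$ be the measure equal to $\kappa$ on each scan and to $u\gamma$ on $E$. Then $p_0N\zeta\le\nu\le N\zeta$. So if $M_j[\mu]$ has density $q_j$ with respect to $\zeta^j$,
$$\|\mu\|_\eta^2\le\eta\sum_{j\ge1}\frac{(\rho/2b)^j}{j!}\int q_j^2\,d\zeta^j.\tag{A.1}$$

We use three consequences of Assumption A.

1. Tracks with a given birth time and span $n$ have total intensity at most $C_1Ns^n$.
2. Among those alive at time $k$, the intensity of the state at time $k$ is at most $C_1Ns^n\gamma$.
3. Given the path of a track, the $j$th factorial moment density of its measurements is at most $(2b)^j$. Indeed, each measurement comes from one of at most two targets.

Write $q_j[h]$ for the density of $M_j[\mu_h]$. A track contributing at a given $j$-tuple must be alive at the time of the first point of the tuple, where points of $E$ have time $k$. For span $n$ this leaves at most $n$ birth times. A contributing tuple contains at most one point of $E$. Use fact 2 if it contains one and fact 1 otherwise, together with fact 3. Since $\sum_nns^n\theta^{-2n}<\infty$, we obtain, clutter included,
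$$q_j[\theta^{-2n}]\le C_2N(2b)^j .$$
By Cauchy-Schwarz, $q_j[h]^2\le q_j[\theta^{2n}h^2]\,q_j[\theta^{-2n}]$ almost everywhere. A cluster has at most $3n$ points, so
$$\frac1{j!}\int q_j[\theta^{2n}h^2]\,d\zeta^j\le Q\Big[\theta^{2n}h^2\binom{3n}{j}\Big].$$
Thus (A.1) gives
$$\|\mu_h\|_\eta^2\le C_2N_0\,Q[\theta^{2n}(1+\rho)^{3n}h^2]\le C_2N_0\,Q[\theta^nh^2].$$

For $\mu_{x,n}$, the density $q_j$ is at most $C_1Ns^n(2b)^j$ and is supported on the last $n$ scans. By (A.1),
$$\|\mu_{x,n}\|_\eta^2\le C_1^2N_0N\,s^{2n}e^{2b\rho n\kappa(\mathcal Y)}\le C_1^2N_0N\,\theta^{2n}.\qquad\square$$

**Lemma A.1.** *Under Assumption A and for $N\ge N_0$, let $P^T$ denote the polynomial $P_{x,u}$ of order $r$ and memory $T$. Then $\|P^\infty-P^T\|^2\le C_rNe^{-\alpha_rT}$, uniformly in $k,x,u$.*

*Proof.* The *lag* of a measurement is $k$ minus its time, and points of $E$ have lag zero. Split $\mathcal H_r$ into orthogonal subspaces $\mathcal H^{(t)}$, $0\le t<k$, according to the largest lag $t$ among the arguments of a kernel.

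By (4.5), $P^\infty=\mathbb EG_{x,u}+A\psi$, where $\Gamma\psi=g$, $\Gamma=A^*A$ and $g=(\tau_j(\mu_x))_{1\le j\le r}$. Lemma 4.2(iii) gives $\Gamma\ge c_rI$ for some $c_r>0$. Only tracks of span greater than $t$ contribute to the component $g^{(t)}$, so (5.1) gives $\|g^{(t)}\|\le C\theta^t\sqrt N$.

Let $\varphi\in\mathcal H^{(t)}$ and $\varphi'\in\mathcal H^{(t')}$ with $t<t'$. By (4.2), the kernel of $[A\varphi]_i$ vanishes at $(\xi_1,\dots,\xi_i)$ unless every $\xi_l$ has a point of lag at most $t$. The kernel of $[A\varphi']_i$ vanishes unless some $\xi_l$ has a point of lag $t'$. Where both are nonzero, some $\xi_l$ therefore has span greater than $t'-t$. By (5.1), $\|\mathbf 1_{\{n>t'-t\}}B_j^*\|^2\le\Lambda\theta^{t'-t}$. Insert this indicator in the $l$th tensor factor in (4.2), bound the other factors by (3.3), and sum over $l$. This gives
$$|\langle\Gamma\varphi,\varphi'\rangle|\le C_r\theta^{(t'-t)/2}\|\varphi\|\,\|\varphi'\| .$$

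Let $W$ be multiplication by $e^{\alpha t}$ on $\mathcal H^{(t)}$. Summing over the block diagonals of $\Gamma$,
$$\|W\Gamma W^{-1}-\Gamma\|\le2C_r\sum_{n\ge1}\theta^{n/2}(e^{\alpha n}-1)\le c_r/2$$
for a sufficiently small $\alpha>0$ independent of $N,k,x,u$. Hence $\|W\psi\|\le2c_r^{-1}\|Wg\|\le C_r\sqrt N$.

Deleting the components of $\psi$ with $t\ge T$ thus changes $A\psi$ by at most $C_r\sqrt Ne^{-\alpha T}$ in norm. What remains is a polynomial in $\mathbf S_k^u$ and the last $T$ scans. Since $P^T$ is the closest such polynomial to $P^\infty$, the lemma follows with $\alpha_r=2\alpha$. □

*Proof of Proposition 4.5.* The background is $K$, so $\nu$ has mass $N$. If $h$ takes the values $h_1,h_2$ on the two types of cluster, then
$$\|\mu_h\|_\eta^2=N(h_1+2h_2)^2+2Nh_2^2\le7Q[h^2].$$
Take $\mu=\mu_h$ with $(h_1,h_2)=(1,0)$, so that $\|\mu\|_\eta^2=N$.

Under the change of measure with density $e_{t-1}$, $t>0$, the variables $K$ and $Z$ are independent Poisson with means $Nt$ and $Nt^2$. So $\mathbb E[G_\mu e_{t-1}]=Nt$. Moreover
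$$w_{j,N}(t)=N^{-j}\,\mathbb E[U_j^{\mathbf Y}(1)e_{t-1}]$$
is a polynomial in $t$ that converges coefficientwise to $w(t)^j$, where $w(t)=t+2t^2$.

Write $P_r=\sum_{j=0}^ra_{j,N}N^{1-j}U_j^{\mathbf Y}(1)$. The $i$th derivative of $t-\sum_ja_{j,N}w_{j,N}(t)$ at $t=1$ is $N^{-1}\mathbb E[(G_\mu-P_r)A_i1]$, where $A_01=1$. It vanishes for $i\le r$. As $w'(1)\ne0$, the matrix of these $r+1$ linear equations has an invertible limit, so the $a_{j,N}$ converge to limits $a_j$.

By Lemma 4.2(ii), the derivative of order $r+1$ is at most $C_rN^{(r-1)/2}\|G_\mu-P_r\|$ in absolute value. If this tended to zero along a subsequence, we would have
$$t=\sum_{j\le r}a_jw(t)^j+O((t-1)^{r+2}).$$
But the inverse function $t=(\sqrt{1+8w}-1)/4$ has a nonzero derivative of order $r+1$ at $w=3$. This is a contradiction. □
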